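# The Wasserstein Complexity of SVGD in the Population Limit under Talagrand's Inequality T1

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the population limit, Stein Variational Gradient Descent (SVGD) is known to converge in 1-Wasserstein distance to smooth targets satisfying Talagrand's inequality T1. The known proof is by compactness and gives no rate. We determine the worst-case rate. Let $L$ be the smoothness constant, $\lambda$ the T1 constant, $\gamma$ the step size and $K\ge d$ a bound on the initial KL divergence. For Matérn and inverse multiquadric kernels and small $\varepsilon$, the worst-case number of iterates farther than $\varepsilon$ from the target is $(\gamma L)^{-1}\exp(\Theta(LK^2/(\lambda\varepsilon)^2))$. No bounded smooth kernel does better, even one tuned to the target. For the Gaussian kernel with bandwidth $1/L\le\sigma^2\le1/\lambda$, the exponent is multiplied by $\sigma^2L$. The constants in $\Theta$ are absolute. The upper bounds follow from a new inequality between the Wasserstein distance, the KL divergence and the Kernelized Stein Discrepancy, which requires neither dissipativity nor isoperimetry.

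## 1 Introduction

Many problems in Bayesian inference require samples from a density
$$\pi(x)\propto\exp(-F(x)),\qquad x\in\mathbb R^d,$$
where $F$ is $L$-smooth and possibly nonconvex. Without convexity, guarantees often take the form of stationarity bounds: some gradient of the Kullback-Leibler (KL) divergence becomes small. To compute expectations, one needs instead a bound on a distance such as the 1-Wasserstein distance $W_1$. We study the cost of this second kind of guarantee.

### 1.1 Stein Variational Gradient Descent (SVGD)

SVGD (Liu & Wang, 2016; Liu, 2017) moves a distribution along the direction of steepest KL descent in a reproducing kernel Hilbert space. Salim et al. (2022) proved two results on its population limit when $\pi$ satisfies T1 with constant $\lambda$. The squared Kernelized Stein Discrepancy (KSD) of the averaged iterate decays like $1/n$, and the iterates converge to $\pi$ in $W_1$.

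The second result has no rate. It is not clear that a uniform rate exists, since T1 is a tail condition and does not exclude bottlenecks.

> *Do $L$, $\lambda$, $d$ and the initial KL divergence determine a rate of convergence in $W_1$? If so, which rate, and how does it depend on the kernel?*

### 1.2 Related works

Most rates for SVGD are stated in KSD. For the population limit, see Korba et al. (2020), Sun et al. (2023) and Liu et al. (2026), who remove T1 from the KSD analysis. For finitely many particles, see Shi & Mackey (2023) and Banerjee et al. (2025).

Rates in stronger metrics require more structure. Gorham & Mackey (2017) and Kanagawa et al. (2022) compare the KSD with bounded Lipschitz and Wasserstein distances for dissipative targets. Banerjee et al. (2025) and Balasubramanian et al. (2026) apply comparisons of this type to SVGD with a Matérn kernel plus a bilinear term. He et al. (2026) treat a regularized algorithm under a transport-information inequality. Carrillo et al. (2024) prove exponential convergence for singular kernels weighted by the target. Chizat et al. (2026) prove local polynomial rates for Riesz kernels on the torus, and point out that Gaussian-like kernels damp high frequencies very slowly. To our knowledge, no Wasserstein rate is available under smoothness and T1 alone.

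Score-based discrepancies are known to be nearly blind to the weights of separated modes (Wenliang & Kanagawa, 2020; Balasubramanian et al., 2022). Our lower bounds start from this observation. It does not by itself show that SVGD is slow, because a small gradient can grow.

#### 1.2.1 Comparison to Salim et al. (2022)

We keep their assumptions on the target and their step sizes, and we use their descent lemma. Our lower bounds cover all of their kernels. Our upper bounds cover translation invariant kernels with a positive spectral density, and replace the compactness argument of their Corollary 4.1 by an explicit inequality.

### 1.3 Contributions

Let $K\ge d$ bound the initial KL divergence, and set
$$\Lambda=\frac{LK^2}{\lambda^2\varepsilon^2}.$$
We count iterations in units of $1/(\gamma L)$, where $\gamma$ is the step size.

- We bound $W_1$ in terms of the KL divergence and the KSD, uniformly over $L$-smooth T1 targets.
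- For Matérn and inverse multiquadric kernels and small $\varepsilon$, accuracy $\varepsilon$ in $W_1$ costs $\exp(\Theta(\Lambda))$ iterations. The lower bound holds for every kernel. The worst-case rate is therefore of order $\frac K\lambda\sqrt{L/\log n}$.
- For the Gaussian kernel with $1/L\le\sigma^2\le1/\lambda$, the cost is $\exp(\Theta(\sigma^2L\Lambda))$. The Langevin diffusion needs time at most $\exp(O(\Lambda))/L$.
- We obtain the corresponding sharp exponents for $W_p$ with $p<2$, and show that no uniform rate exists for $W_2$.

### 1.4 Paper structure

Section 2 fixes the setting. Section 3 states the inequality and the lower bounds, and Section 4 derives rates and complexity from them. The results of Section 3 are proved in the Appendix.

## 2 Background and Notation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $Jg$ for a Jacobian, $H_F$ for the Hessian of $F$, and $T\#\mu$ for a pushforward. We identify measures with their densities and set $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)dx$. The letters $c,C$ denote positive absolute constants that may change from line to line. In numerical factors and endpoints of intervals, $\pi$ is the usual number.

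### 2.2 Optimal transport

Let $\mathcal F(\mu)=\mathrm{KL}(\mu|\pi)$, and let $W_p$ be the $p$-Wasserstein distance.

**Assumption 2.1.** $F$ is $C^2$ and $\|H_F\|_{\rm op}\le L$.

**Assumption 2.2 (T1).** $W_1(\mu,\pi)\le\sqrt{2\mathcal F(\mu)/\lambda}$ for every $\mu$ with a finite first moment.

We place the origin at the mean of $\pi$. By Bobkov & Götze (1999), T1 is equivalent to
$$\log\int e^{f}d\pi\le\int f\,d\pi+\frac{\mathrm{Lip}(f)^2}{2\lambda}\quad\text{for all Lipschitz }f.\tag{1}$$
It follows that
$$\int|x|^2d\pi\le\frac d\lambda,\qquad \pi\big(|x|>\sqrt{d/\lambda}+t\big)\le e^{-\lambda t^2/2}\quad(t\geq0).\tag{2}$$
It also follows that products and convolutions of two T1 measures satisfy T1, with $1/\lambda=1/\lambda_1+1/\lambda_2$. Conversely, $\int e^{\alpha|x-x_0|^2}d\nu\le M$ implies that $\nu$ satisfies T1 with constant $c\alpha/(1+\log M)$ (Bolley & Villani, 2005).

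Finally, $\int\nabla F\,d\pi=0$. A translate of $\pi$ by $v$ therefore has KL divergence at most $L|v|^2/2$, which shows that $\lambda\le L$.

### 2.3 Reproducing Kernel Hilbert Space

Let $k$ be a kernel with RKHS $\mathcal H_0$ and feature map $\Phi(x)=k(\cdot,x)$. Let $\mathcal H=\mathcal H_0^d$.

**Assumption 2.3.** $\Phi$ is $C^1$, $k(x,x)\le1$, and $\|\nabla\Phi(x)\|_{\mathcal H}\le B$ for all $x$ and some $B\ge1$.

This is the assumption of Salim et al. (2022), with the amplitude of $k$ absorbed into the step size. It gives $|g(x)|\le\|g\|_{\mathcal H}$. Upper bounds also require a quantitative richness condition.

**Assumption 2.4.** $k(x,y)=\int e^{i\xi\cdot(x-y)}\Psi(\xi)d\xi$ for an even probability density $\Psi$, and for all $r>0$,
$$\omega(r):=(2\pi L)^{d/2}\inf_{|\xi|\le r\sqrt L}\Psi(\xi)>0.$$

In this case, a continuous $f\in L^2$ belongs to $\mathcal H_0$ whenever
$$\|f\|_{\mathcal H_0}^2=(2\pi)^{-2d}\int|\hat f|^2/\Psi\tag{3}$$
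is finite. The Gaussian kernel $\exp(-|x-y|^2/2\sigma^2)$ has
$$\omega(r)=(\sigma^2L)^{d/2}e^{-\sigma^2Lr^2/2}.\tag{4}$$
For Matérn kernels of smoothness greater than one and for inverse multiquadric kernels, both assumptions hold and $\omega$ decays at most exponentially.

### 2.4 Stein Variational Gradient Descent

Let $\mu_0$ have a continuous density vanishing at infinity. SVGD in the population limit is the recursion
$$\mu_{n+1}=(I-\gamma h_{\mu_n})\#\mu_n,\qquad h_\mu=\int(\nabla F\,\Phi-\nabla\Phi)\,d\mu .$$
We set $\mathrm{KSD}(\mu|\pi)=\|h_\mu\|_{\mathcal H}$ and $\bar\mu_n=\frac1n\sum_{j<n}\mu_j$. By the reproducing property, for $g\in\mathcal H$,
$$\langle h_\mu,g\rangle_{\mathcal H}=S_\mu(g),\qquad\text{where }S_\mu(g):=\int(\nabla F\cdot g-\operatorname{div}g)\,d\mu.\tag{5}$$

**Definition 2.5.** The step size $\gamma$ is *admissible* if, for all $n$ and all $t\in[0,\gamma]$, the map $I-th_{\mu_n}$ is a diffeomorphism and
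$$\mathcal F\big((I-th_{\mu_n})\#\mu_n\big)\le\mathcal F(\mu_n)-\tfrac t2\,\mathrm{KSD}^2(\mu_n|\pi).\tag{6}$$

Suppose Assumptions 2.1–2.3 hold and $K\ge\max(d,\mathcal F(\mu_0))$. Then $\gamma$ is admissible as soon as
$$\gamma^{-1}\ge B^2\big(4+L+7L\sqrt{K/\lambda}\big).$$
This follows from Proposition 3.1 and the proof of Theorem 3.2 in Salim et al. (2022), with $\alpha=2$ and the constant $(\alpha^2+L)B^2$ that their proof gives. We used (2) and $|\nabla F(0)|\le L\int|x|d\pi$ to simplify their condition.

**Dilations.** Multiplying all lengths by $\rho$ divides $L$, $\lambda$ and $\mathrm{KSD}^2$ by $\rho^2$, and multiplies $\gamma$ and $\sigma^2$ by $\rho^2$. It preserves $\mathcal F$, $\omega$ and admissibility. The statements below are invariant under dilations, so we may choose the value of $L$ in their proofs.

## 3 Analysis of SVGD

The following heuristic explains the exponents. Under T1, a KL budget $K$ can place mass $K/(\lambda R^2)$ at distance $R$, where it contributes $\varepsilon=K/(\lambda R)$ to $W_1$. An $L$-smooth potential can confine this mass behind a barrier of height $LR^2=\Lambda$. A velocity field that carries a steady flux over the barrier grows like $1/\pi$, at exponential rate $LR$. At frequency $LR$, the spectral density of the Gaussian kernel has dropped by a factor $e^{-\sigma^2L\Lambda/2}$. Below, $r$ plays the role of $R\sqrt L$.

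### 3.1 An inequality between $W_1$, KL and KSD

Our first result shows that nothing worse can happen. It concerns an arbitrary probability measure $\mu$.

**Theorem 3.1.** *Let Assumptions 2.1–2.4 hold. Let $K\ge\max(d,\mathcal F(\mu))$ and $r>0$. If*
$$\mathrm{KSD}^2(\mu|\pi)\le L\,\omega(32r)\,e^{-32r^2},$$
*then*
$$W_1(\mu,\pi)\le\frac{70K\sqrt L}{\lambda r}.$$

As in Gorham & Mackey (2017), the proof smooths test functions until they lie in $\mathcal H$. Their argument needs a well-behaved solution of the Stein equation of $\pi$, which T1 does not provide.

We instead multiply $\mu$ and $\pi$ by a Gaussian window that makes $\pi$ strongly log-concave, as in the restricted Gaussian oracle of Lee et al. (2021). A small KSD forces the windowed measures to be close, for all windows centered in a large ball. A smoothed log-density ratio then has small slope on this ball, and T1 turns that into a global bound.

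Ledoux et al. (2015) prove an inequality between transport cost, entropy and a different Stein discrepancy, in the case of a Gaussian target.

### 3.2 Lower bounds

**Theorem 3.2.** *There are absolute constants $c,C$ with the following property. Let $L\ge C\lambda$, $K\ge d$ and $r\ge C\sqrt{KL/\lambda}$. There exist a target satisfying Assumptions 2.1 and 2.2 and a smooth density $\mu_0$ with $\mathcal F(\mu_0)\le K$ such that, for every admissible step size,*
$$W_p^p(\nu,\pi)\ge\frac{cK}{\lambda}\Big(\frac{\sqrt L}{r}\Big)^{2-p}\qquad\text{for }\nu\in\{\mu_n,\bar\mu_n\},\ p\in[1,2],\tag{7}$$
*in each of the following cases:*

1. *$k$ is any kernel satisfying Assumption 2.3, and $n\gamma L\le\exp(cr^2)$;*
2. *$k$ is Gaussian with bandwidth $\sigma$, and $n\gamma L\le\exp\big(cr^2\min(\sigma^2L,L/\lambda)\big)$.*

The instance does not depend on the kernel. Its potential is a quadratic plus a periodic function of one coordinate. The initial distribution puts too much mass in every second well. We add a small correction that removes the low frequencies of $\pi\nabla(\mu_0/\pi)$, which hides the wrong weights from a Gaussian kernel.

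To control the dynamics, we show that no short path of RKHS steps from $\mu_0$ lowers $\mathcal F$ appreciably. This follows the energy approach to slow motion of Bronsard & Kohn (1990) and Otto & Reznikoff (2007).

Salim et al. (2022) initialize with a Gaussian centered at a stationary point. Even then, improving the trivial bound $W_1\le\sqrt{2K/\lambda}$ by a large constant factor can take exponentially long.

**Proposition 3.3.** *There are absolute constants $c,C$ with the following property. Let $L\ge C\lambda$ and $K\ge C$. There exists a target satisfying Assumptions 2.1 and 2.2, with a local minimizer $x_\star$ of $F$, such that $\mu_0=\mathcal N(x_\star,I/L)$ has $\mathcal F(\mu_0)\le K$ and*
$$\min\big(W_1(\mu_n,\pi),W_1(\bar\mu_n,\pi)\big)\ge c\sqrt{K/\lambda}\qquad\text{whenever }n\gamma L\le e^{cKL/\lambda}.$$
*This holds for every kernel satisfying Assumption 2.3 and every admissible step size.*

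## 4 Convergence and Complexity

### 4.1 Convergence

**Corollary 4.1 (Rate in $W_1$).** *Let Assumptions 2.1–2.4 hold, let $\gamma$ be admissible, and let $K\ge\max(d,\mathcal F(\mu_0))$. For $r>0$, set*
$$\varepsilon_r=\frac{70K\sqrt L}{\lambda r},\qquad n_r=\frac{2K}{\gamma L}\,\frac{e^{32r^2}}{\omega(32r)}.$$
*Over the whole run, at most $n_r$ iterates satisfy $W_1(\mu_n,\pi)>\varepsilon_r$. Moreover, $W_1(\bar\mu_n,\pi)\le\varepsilon_r$ for all $n\ge n_r$.*

*In particular, for the Gaussian kernel with $\sigma^2L\ge1$ and for $n\gamma L>2K$,*
$$W_1(\bar\mu_n,\pi)\le\frac{C\sigma LK}{\lambda\sqrt{\log(n\gamma L/2K)}}.$$

*Proof.* By (6), $\mathcal F(\mu_n)\le K$ and $\sum_n\mathrm{KSD}^2(\mu_n|\pi)\le2K/\gamma$. Hence at most $n_r$ iterates violate the hypothesis of Theorem 3.1. By convexity, $\mathcal F(\bar\mu_n)\le K$ and $\mathrm{KSD}^2(\bar\mu_n|\pi)\le2K/(n\gamma)$, so the theorem applies to $\bar\mu_n$ when $n\ge n_r$. In the Gaussian case, (4) gives $n_r\le\frac{2K}{\gamma L}e^{544\sigma^2Lr^2}$, and we solve for $r$. ∎

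### 4.2 Complexity

Fix the kernel and $d,L,\lambda,K$. Define
$$\mathsf T(\varepsilon)=\sup\ \gamma L\cdot\operatorname{card}\{n\ge0:W_1(\mu_n,\pi)>\varepsilon\}.$$
The supremum runs over targets satisfying Assumptions 2.1 and 2.2, initializations with $\mathcal F(\mu_0)\le K$, and admissible step sizes.

**Corollary 4.2 (Complexity).** *Let $L\ge C\lambda$, $K\ge d$ and $\varepsilon\le c\sqrt{K/\lambda}$. Let $\Lambda=LK^2/(\lambda\varepsilon)^2$.*

1. *Every kernel satisfying Assumption 2.3 has $\log\mathsf T(\varepsilon)\ge c\Lambda$.*
2. *Suppose that Assumption 2.4 also holds, with $\omega(r)\ge e^{-r^2}$ for $r\ge r_0$. Then, as soon as $\Lambda\ge r_0^2$,*
$$c\Lambda\le\log\mathsf T(\varepsilon)\le C\Lambda .$$
3. *For the Gaussian kernel with $1/L\le\sigma^2\le1/\lambda$,*
$$c\,\sigma^2L\Lambda\le\log\mathsf T(\varepsilon)\le C\sigma^2L\Lambda .$$

*The same bounds hold with $\bar\mu_n$, $n\geq1$, in place of $\mu_n$.*

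The second case covers Matérn kernels, inverse multiquadric kernels, and Gaussian kernels with $\sigma^2\le1/L$. The threshold $r_0$ depends on the kernel, on $d$ and on $L$.

*Proof.* For the upper bounds, take $r=70\sqrt\Lambda$ in Corollary 4.1 and use $\Lambda\ge K$. For the lower bounds, take $r=\frac c2\sqrt\Lambda$ in Theorem 3.2, with the constant $c$ of that theorem. The restriction on $\varepsilon$ ensures $r\ge C\sqrt{KL/\lambda}$, and (7) reads $W_1\ge2\varepsilon$. Arbitrarily small admissible step sizes exist by Section 2.4. ∎

**Corollary 4.3 (Other Wasserstein distances).** *For $1\le p<2$, Corollary 4.2 holds for $W_p$, with constants depending only on $p$ and with*
$$\Lambda=L\Big(\frac K{\lambda\varepsilon^p}\Big)^{2/(2-p)}.$$
*For $W_2$, under the same conditions on the parameters, $\mathsf T(\varepsilon)=\infty$ for every kernel satisfying Assumption 2.3.*

*Proof.* The lower bounds follow from (7), where we let $r\to\infty$ if $p=2$.

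For the upper bounds, apply (1) to $f(x)=\sqrt{\lambda/2}\,G\cdot x$, exponentiate, and average over $G\sim\mathcal N(0,I)$. This gives $\int e^{\lambda|x|^2/4}d\pi\le2^{d/2}$. By the Donsker-Varadhan inequality, $\mathcal F(\mu)\le K$ implies $\int|x|^2d\mu\le6K/\lambda$. Hölder's inequality, applied to a $W_1$-optimal coupling, then gives
$$W_p^p(\mu,\pi)\le W_1(\mu,\pi)^{2-p}(14K/\lambda)^{p-1}.$$
We conclude with Corollary 4.1. ∎

**Comparison with the Langevin diffusion.** Along the Langevin diffusion, the KL divergence decreases, and the relative Fisher information has time integral at most $K$. The Fisher information dominates $\mathrm{KSD}^2$ for the Gaussian kernel with $\sigma^2=1/L$. By Theorem 3.1, the law of the diffusion therefore spends time at most $e^{C\Lambda}/L$ farther than $\varepsilon$ from $\pi$. In units of $1/L$, Gaussian SVGD with $\sigma^2=1/\lambda$ can need this time raised to the power $cL/\lambda$.

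## 5 Conclusion

Smoothness and T1 do determine a Wasserstein rate for SVGD, and this rate is $1/\sqrt{\log n}$. We identified the exponent of the complexity up to absolute constants, including the loss caused by a Gaussian bandwidth larger than $L^{-1/2}$.

Three questions remain open. Our upper bounds control the averaged iterate and the total number of bad iterates, but not the index of the last bad iterate. Our bounds for the Gaussian kernel do not match when $\sigma^2\gg1/\lambda$. Finally, the hard instances depend on $\varepsilon$, and a Gaussian initialization may allow a better dependence on $\varepsilon$ once the time in Proposition 3.3 has passed.

# Appendix

## A Proof of Theorem 3.1

We first recall a standard semigroup bound. Estimates of this type appear in Huggins & Zou (2017).

**Lemma A.1.** *Let $\nu\propto e^{-U}$ with $I\preceq H_U\preceq3I$. Every $C^1$ probability density $\rho$ with a finite first moment satisfies*
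$$W_1(\rho,\nu)\le\int|\nabla\rho+\rho\nabla U|\,dx.$$

*Proof.* Let $P_t$ be the semigroup generated by $\Delta-\nabla U\cdot\nabla$, and let $f$ be smooth, bounded and 1-Lipschitz. Synchronous coupling gives $|\nabla P_tf|\le e^{-t}$ and $P_tf\to\int f\,d\nu$. For $\varrho\in C^1_c$, integration by parts yields
$$\int\Big(f-\int f\,d\nu\Big)\varrho\,dx=\int_0^\infty\!\!\int\nabla P_tf\cdot(\nabla\varrho+\varrho\nabla U)\,dx\,dt\le\int|\nabla\varrho+\varrho\nabla U|\,dx .$$
Take $\varrho(x)=\chi(x/j)\rho(x)$ for a smooth cutoff $\chi$, let $j\to\infty$, and take the supremum over $f$. ∎

By dilation we take $L=1$, so $\lambda\le1$. If $r<6\sqrt{K/\lambda}$, the theorem follows directly from T1. We therefore assume $r\ge6\sqrt{K/\lambda}$, which implies $r^2\ge36d$. By T1, (2) and $\int\nabla F\,d\pi=0$,
$$\int|x|\,d\mu\le\sqrt{d/\lambda}+\sqrt{2K/\lambda}\le\frac r2,\qquad\int|\nabla F|\,d\mu\le\int|x|\,d\mu+\int|x|\,d\pi\le r.\tag{8}$$

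Let $\varphi$ be the density of $\mathcal N(0,I/2)$ and $\varphi_y=\varphi(\cdot-y)$. Define
$$\tilde\mu=\mu*\varphi,\qquad\tilde\pi=\pi*\varphi,\qquad\mu_y=\frac{\varphi_y\,\mu}{\tilde\mu(y)},\qquad\pi_y=\frac{\varphi_y\,\pi}{\tilde\pi(y)}.$$
Then $\mu=\int\mu_y\,d\tilde\mu(y)$ and $\pi=\int\pi_y\,d\tilde\pi(y)$. Also $\pi_y\propto e^{-F_y}$, where $F_y(x)=F(x)+|x-y|^2$ has Hessian between $I$ and $3I$. Lemma A.1 gives
$$W_1(\pi_y,\pi_{y'})\le2|y-y'|.\tag{9}$$

**Lemma A.2.** *If $|y|\le r$, then $W_1(\mu_y,\pi_y)\le2d/r$.*

*Proof.* Let $N=16r$. We use a product of Bohman's (1960) kernels. Let $\phi$ have unit $L^2$ norm, with $\hat\phi$ a positive multiple of $\prod_i\cos(\pi\sqrt d\,\xi_i/N)$ on the cube $\max_i|\xi_i|\le N/(2\sqrt d)$ and zero elsewhere. Then $\eta=\phi^2$ is a smooth even probability density, and $\hat\eta$ is supported in $\{|\xi|\le N\}$. Plancherel's identity gives $\int|z|^2\eta=\pi^2d^2/N^2$ and $\|\nabla\phi\|_2\le N/2$. Hence
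$$m_1:=\int|z|\,\eta(z)\,dz\le\frac{4d}N,\qquad\int|\nabla\eta|\le N.$$

Set $\rho=\eta*\mu_y$, so that $W_1(\mu_y,\rho)\le m_1$. Let $b$ be a smooth compactly supported vector field with $|b|\le1$, and let $w=\eta*b$. Then $|w|\le1$ and $|\operatorname{div}w|\le N$. Since $\nabla F_y$ is 3-Lipschitz,
$$\int b\cdot(\nabla\rho+\rho\nabla F_y)\,dx\le3m_1+\int(\nabla F_y\cdot w-\operatorname{div}w)\,d\mu_y=3m_1+\frac{S_\mu(\varphi_yw)}{\tilde\mu(y)}.\tag{10}$$

Split $\varphi_y=\varphi^0+\varphi^1$ by restricting its Fourier transform to $|\xi|\le N$ and to $|\xi|>N$.

The field $\varphi^0w$ has spectrum in $\{|\xi|\le2N\}$, and its $L^2$ norm is at most $\|\varphi\|_2\le1$. By (3), $\|\varphi^0w\|_{\mathcal H}^2\le1/\omega(32r)$. By (5) and the hypothesis on the KSD,
$$|S_\mu(\varphi^0w)|\le e^{-16r^2}.$$

Both $N|\varphi^1|$ and $|\nabla\varphi^1|$ are bounded by
$$(2\pi)^{-d}\int_{|\xi|>N}|\xi|e^{-|\xi|^2/4}d\xi\le2e^{-N^2/16}(2\pi)^{-d}\int e^{-|\xi|^2/8}d\xi\le2e^{-16r^2}.$$
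With (8), this gives $|S_\mu(\varphi^1w)|\le6e^{-16r^2}$.

By (8), $\mu(|x|\le r)\ge1/2$. Hence $\tilde\mu(y)\ge\frac12e^{-d-4r^2}\ge e^{-5r^2}$. Taking the supremum over $b$ in (10) and applying Lemma A.1, we obtain
$$W_1(\mu_y,\pi_y)\le4m_1+7e^{-11r^2}\le2d/r.\qquad∎$$

*End of the proof of Theorem 3.1.* Let $\mathcal B=\{|y|\le r\}$, $m=\tilde\mu(\mathcal B^c)$ and $\zeta=\tilde\pi(\mathcal B^c)$. Let $\tilde\mu^{\rm in}$ and $\tilde\pi^{\rm in}$ be $\tilde\mu$ and $\tilde\pi$ conditioned on $\mathcal B$. Decompose
$$\mu=(1-m)\mu^{\rm in}+m\mu^{\rm out},\qquad\mu^{\rm in}=\int\mu_y\,d\tilde\mu^{\rm in}(y).$$

*Outer part.* The centered measure $\tilde\pi$ satisfies T1 with constant $\lambda/2$. By (2), $\zeta\le e^{-\lambda r^2/16}\le1/2$. Data processing gives $m\log(1/\zeta)\le K+\log2\le2K$, so $m\le32K/(\lambda r^2)$.

The entropy of a two-point mixing law is at most $\log2$, so
$$(1-m)\mathcal F(\mu^{\rm in})+m\mathcal F(\mu^{\rm out})\le\mathcal F(\mu)+\log2\le2K.$$
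By T1,
$$m\,W_1(\mu^{\rm out},\pi)\le2\sqrt{mK/\lambda}\le\frac{12K}{\lambda r}.\tag{11}$$

*Inner part.* Differentiating the convolutions gives
$$\nabla\log(\tilde\mu/\tilde\pi)(y)=2\int x\,d(\mu_y-\pi_y)(x).$$
By Lemma A.2, $\log(\tilde\mu/\tilde\pi)$ is $4d/r$-Lipschitz on $\mathcal B$. Set
$$A=\mathrm{KL}(\tilde\mu^{\rm in}|\tilde\pi),\qquad A_0=\mathrm{KL}(\tilde\pi^{\rm in}|\tilde\pi)=-\log(1-\zeta)\le\frac{32}{\lambda r^2}.$$
We have $A-A_0=\mathrm{KL}(\tilde\mu^{\rm in}|\tilde\pi^{\rm in})$. Adding the reversed divergence, which is nonnegative, and using T1 for $\tilde\pi$, we get
$$A-A_0\le\int\log\frac{\tilde\mu}{\tilde\pi}\,d(\tilde\mu^{\rm in}-\tilde\pi^{\rm in})\le\frac{4d}r\,W_1(\tilde\mu^{\rm in},\tilde\pi^{\rm in})\le\frac{8d}{r\sqrt\lambda}\big(\sqrt A+\sqrt{A_0}\big).$$
Thus $\sqrt A\le\sqrt{A_0}+8d/(r\sqrt\lambda)$, and
$$W_1(\tilde\mu^{\rm in},\tilde\pi)\le2\sqrt{A/\lambda}\le\frac{28d}{\lambda r}.$$
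Compare both $\mu^{\rm in}$ and $\pi$ with $\int\pi_y\,d\tilde\mu^{\rm in}(y)$. Lemma A.2 and (9) give
$$W_1(\mu^{\rm in},\pi)\le\frac{2d}r+2W_1(\tilde\mu^{\rm in},\tilde\pi)\le\frac{58d}{\lambda r}.$$
By convexity of $W_1$, this bound and (11) give $W_1(\mu,\pi)\le70K/(\lambda r)$. ∎

## B A Criterion for Slow Motion

A *path* is a composition $T=(I-g_j)\circ\dots\circ(I-g_0)$ of diffeomorphisms with $g_i\in\mathcal H$. Its *length* is $\ell=\sum_i\|g_i\|_{\mathcal H}$. Both $T$ and $T^{-1}$ move every point by at most $\ell$.

**Lemma B.1.** *Let $\mu_0=u\pi$, where $u$ is positive and bounded and $\log u$ is Lipschitz. Suppose that every path of length $\ell\le\ell_0$ satisfies*
$$\mathcal D(T):=\int(u\circ T^{-1}-u)\,d\pi\le\delta\ell.$$
*If $\gamma$ is admissible and $n\gamma<\ell_0/(2\delta)$, then each of $\mu_0,\dots,\mu_n$ is the image of $\mu_0$ under a map that moves points by at most $\ell_0$.*

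*Proof.* The Donsker-Varadhan inequality with test function $\log u\circ T^{-1}$ gives
$$\mathcal F(\mu_0)-\mathcal F(T\#\mu_0)\le\log\big(1+\mathcal D(T)\big)\le\delta\ell .$$
Suppose that the first $n$ steps of SVGD have total length at least $\ell_0$. Stop when the length equals $\ell_0$, shortening the last step if necessary. This gives a path with $g_i=t_ih_{\mu_i}$, where $t_i\le\gamma$ and $\sum_it_i\le n\gamma$. By Cauchy-Schwarz and (6),
$$\ell_0^2\le n\gamma\sum_it_i\|h_{\mu_i}\|_{\mathcal H}^2\le2n\gamma\,\delta\ell_0 .$$
This contradicts the hypothesis on $n\gamma$. ∎

## C Proof of Theorem 3.2

By dilation we take $L=r^2$, so that (7) becomes $W_p^p\ge cK/\lambda$. Set $\beta=L/3$ and $a=\lambda/c_1$, where the absolute constant $c_1\le1$ is chosen below. If $C$ is large enough, the hypotheses give
$$a\ge1000K,\qquad\beta\ge100a\ge10^5d.\tag{12}$$

### C.1 The target

Let
$$F(x)=\frac a2|x|^2+V(x_1),\qquad V(t)=\beta\sin^2t.$$
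Then $\|H_F\|_{\rm op}\le a+2\beta\le L$. The target is $\pi_1\otimes\mathcal N(0,I_{d-1}/a)$, where $\pi_1(t)=Z_1^{-1}e^{-at^2/2-V(t)}$.

We have $Z_1\ge\int e^{-2\beta t^2}dt\ge\beta^{-1/2}$. On the interval $|t-j\pi|\le\pi/2$, we have $t^2\ge2j^2$, and the integral of $e^{-V}$ is at most $3\beta^{-1/2}$. Summing over $j$ gives $\int e^{-at^2/4-V}dt\le4\beta^{-1/2}$. Therefore
$$\beta^{-1/2}\le Z_1\le4\beta^{-1/2},\qquad\int e^{at^2/4}d\pi_1\le4.\tag{13}$$
By Section 2.2, $\pi$ satisfies T1 with constant $c_1a$ for some absolute $c_1\le1$. This fixes $c_1$ and verifies Assumption 2.2.

### C.2 The initial distribution

Fix a smooth, even, $2\pi$-periodic function $U_0$ that equals $0$ on $[0,\pi/4]$, equals $1$ on $[3\pi/4,\pi]$, and is nondecreasing in between. For periodic functions, $\|\cdot\|_1$ denotes the $L^1$ norm over one period. Let $N=\lfloor\beta/100\rfloor$.

**Lemma C.1.** *There is a smooth $2\pi$-periodic function $U_1$, supported in $[-\frac12,\frac12]+2\pi\mathbb Z$ and with $|U_1|\le e^{-\beta/8}$, such that*
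$$q:=(U_0-U_1)'e^{-V}$$
*satisfies $\|q\|_1\le e^{-\beta/3}$ and has no Fourier modes of order $|j|\le N$.*

*Proof.* The function $q_0=U_0'e^{-V}$ is odd. Since $V\ge\beta/2$ on its support, $\|q_0\|_1\le2e^{-\beta/2}$. We reproduce its low modes by a function supported near the origin.

Take nodes $t_i=i/(4N)$ for $|i|\le N$, with trigonometric Lagrange polynomials
$$Q_i(t)=\prod_{j\ne i}\frac{\sin((t-t_j)/2)}{\sin((t_i-t_j)/2)}.$$
Each denominator has modulus at least $|i-j|/(16N)$, so
$$\sum_i\|Q_i\|_\infty\le\sum_i\frac{(16N)^{2N}}{(N+i)!\,(N-i)!}=\frac{(32N)^{2N}}{(2N)!}\le(16e)^{2N}\le e^{8N}.$$
Let $\chi$ be a smooth probability density supported in $[-\frac14,\frac14]$. For $|t|\le\pi$, put
$$q_1(t)=\sum_i\chi(t-t_i)\int_{-\pi}^\pi q_0(t')\,Q_i(t'-t+t_i)\,dt'.$$
This function is supported in $[-\frac12,\frac12]$, and $\|q_1\|_1\le e^{8N}\|q_0\|_1\le2e^{-0.42\beta}$.

A trigonometric polynomial $P$ of degree at most $N$ satisfies $P(t')=\sum_iP(t_i+s)Q_i(t'-s)$ for every $s$. Hence $\int q_1P=\int q_0P$ over a period. Since $q_0$ is odd, these properties persist when we replace $q_1$ by its odd part, and we do so.

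Set $U_1(t)=\int_{-\pi}^tq_1e^V$ and extend it periodically. The integrand is odd, so $U_1$ has the required support. There $V\le\beta/4$, which gives $|U_1|\le2e^{-0.17\beta}\le e^{-\beta/8}$. Finally, $q=q_0-q_1$ has the stated properties. ∎

Let $U=U_0-U_1$ and $\theta=\int U\,d\pi_1$. Integrating over $[\pi-\beta^{-1/2},\pi]$ and using (13) gives $\int U_0\,d\pi_1\ge e^{-5a}$. Since $|U_1|\le e^{-12a}$,
$$e^{-6a}\le\theta\le2\int U_0\,d\pi_1 .$$
Define
$$m=\frac K{14a},\qquad u(x)=1-m+\frac m\theta\,U(x_1),\qquad\mu_0=u\pi.$$
Then $\int u\,d\pi=1$ and $0<1-2m\le u\le e^{6a}$. In particular, $\int(u-1)_+d\pi=\int(1-u)_+d\pi\le2m$. Since $u\log u\le(1+6a)(u-1)_+$, we get $\mathcal F(\mu_0)\le14am=K$. Viewing $u$ as a function of $x_1$, we also have
$$u'=\frac m\theta\,q\,e^V,\qquad\frac m\theta\le e^{6a}.\tag{14}$$

We have $U=U_0$ wherever $U_0>0$. Together with (13), this gives
$$\mu_0\big(|x_1|\ge\pi/4\big)\ge\frac m\theta\int U_0\,d\pi_1\ge\frac m2,\qquad\pi\big(|x_1|\ge1/2\big)\le4e^{-a/16}\le\frac m4 .$$
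Let $\nu$ be an image of $\mu_0$ under a map that moves points by at most $1/\beta$, or a mixture of such images. Then $\nu(|x_1|\ge3/4)\ge m/2$. Every coupling of $\nu$ and $\pi$ therefore moves mass at least $m/4$ by at least $1/4$, so
$$W_p^p(\nu,\pi)\ge\frac m{64}=\frac{c_1K}{896\lambda}\qquad(1\le p\le2).$$
It remains to apply Lemma B.1 with some $\ell_0\le1/\beta$.

### C.3 Arbitrary kernels

Let $T$ be a path of length $\ell\le1/\beta$. Then
$$|u(T^{-1}x)-u(x)|\le\int_{-\ell}^\ell|u'(x_1+s)|\,ds,$$
and $|V(t+s)-V(t)|\le1$ for $|s|\le\ell$. Summing over periods gives $\int|q(t+s)|e^{-at^2/2}dt\le2\|q\|_1$. By (12)–(14),
$$\mathcal D(T)\le4e\sqrt\beta\,e^{6a}\|q\|_1\,\ell\le e^{-\beta/4}\ell .$$
Lemma B.1 applies with $\ell_0=1/\beta$ and $\delta=e^{-\beta/4}$. Since $L=3\beta$, it covers all $n$ with $n\gamma L\le e^{\beta/4}=e^{r^2/12}$. This proves the first case.

### C.4 The Gaussian kernel

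Set
$$s^2=\min(\sigma^2,1/a),\qquad Y=\frac{s^2\beta}{4000},\qquad E=\frac{Y^2}{s^2}=\frac{\beta Y}{4000}.$$
Then $Y\ge c\min(\sigma^2L,L/\lambda)$. If $Y<1$, the second case follows from the first after decreasing $c$. We assume $Y\ge1$. By (12),
$$E\ge25dY,\qquad aY^2\le E,\qquad\beta\le e^{E/2},\qquad(N+1)Y\ge40E.\tag{15}$$
Let $T$ be a path of length $\ell\le\ell_0:=e^{-10E}$. Write $X=T-I$ and $T_\tau=I+\tau X$ for $\tau\in[0,1]$.

*Holomorphic extension.* By Fourier inversion, (3) and Cauchy-Schwarz, every $g\in\mathcal H$ extends to an entire map with
$$|g(z)|\le\|g\|_{\mathcal H}\,e^{|\operatorname{Im}z|^2/\sigma^2}.$$
On the tube $|\operatorname{Im}z|\le3Y$, the map $I-g_i$ therefore moves points by at most $e^{9E}\|g_i\|_{\mathcal H}$. These bounds sum to at most $e^{-E}\le Y$. By induction, a point starting in $|\operatorname{Im}z|\le2Y$ stays in the larger tube along the path, and
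$$|X(z)|\le e^{9E}\ell\le e^{-E}\qquad\text{for }|\operatorname{Im}z|\le2Y.$$
For $|\operatorname{Im}z|\le Y$, Cauchy's estimate gives $\|JX(z)\|_{\rm op}\le e^{-E}<1/d$. On this tube, the adjugate matrix thus satisfies $\|\operatorname{adj}JT_\tau\|_{\rm op}\le(1+1/d)^{d-1}\le e$.

*A formula for $\mathcal D(T)$.* The columns of $\operatorname{adj}JT_\tau$ are divergence free, by Piola's identity. With Jacobi's formula, this gives
$$\partial_\tau\big[\pi(T_\tau)\det JT_\tau\big]=\operatorname{div}\big[\pi(T_\tau)\,(\operatorname{adj}JT_\tau)X\big].$$
A change of variables shows that $\mathcal D(T)=\int u\,[\pi(T)\det JT-\pi]\,dx$. We integrate by parts, which the Gaussian decay permits, and use (14):
$$\mathcal D(T)=-\frac m\theta\int_0^1\!\!\int q(x_1)\Gamma_\tau(x)\,dx\,d\tau,\qquad\Gamma_\tau(x)=e^{V(x_1)}\pi(T_\tau x)\big[(\operatorname{adj}JT_\tau)X\big]_1(x).\tag{16}$$

*Shifting the contour.* The function $\Gamma_\tau$ is entire. Let $z=x+iye_1$ with $|y|\le Y$, and let $w=T_\tau z$. By (15),
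$$|V(z_1)-V(w_1)|\le\beta e^{4Y}e^{-E}\le1.$$
Since $|\operatorname{Re}w|^2\ge|x|^2/2-1$ and $|\operatorname{Im}w|\le2Y$, we also have
$$\Big|\exp\Big(-\frac a2\sum_iw_i^2\Big)\Big|\le e^{3E}e^{-a|x|^2/4}.$$
Writing $Z=\int e^{-F}$, we conclude that
$$|\Gamma_\tau(z)|\le e^{2+12E}\,\ell\,Z^{-1}e^{-a|x|^2/4}.$$
By (13), $Z^{-1}\int e^{-a|x|^2/4}dx\le2^{d/2}\sqrt\beta$. With (15), this gives $\int|\Gamma_\tau(x+iye_1)|\,dx\le e^{13E}\ell$. Moving the $x_1$ contour to height $Y\operatorname{sign}(j)$ yields
$$\Big|\int e^{ijx_1}\Gamma_\tau(x)\,dx\Big|\le e^{-|j|Y}e^{13E}\ell .$$

Now expand $q$ in its uniformly convergent Fourier series in (16). Only modes $|j|>N$ occur, and their coefficients are at most $e^{-\beta/3}/(2\pi)$ in modulus. Since $m/\theta\le e^{\beta/3}$, (15) gives
$$|\mathcal D(T)|\le\frac{e^{13E}\ell}{2\pi}\sum_{|j|>N}e^{-|j|Y}\le e^{-27E}\ell .$$
Lemma B.1 applies with $\ell_0=e^{-10E}\le1/\beta$ and $\delta=e^{-27E}$. It covers all $n$ with $n\gamma L\le e^{17E}$. Since $E\ge cr^2\min(\sigma^2L,L/\lambda)$, the second case follows. ∎

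## D Proof of Proposition 3.3

Take $L=1$ and $R^2=c_2K/\lambda$, where $c_2$ is a small absolute constant. For $C$ large enough, $K\ge4$ and $R^2\ge1000K$. Let $S$ be a random variable with a continuous even density that is bounded by $2$ and supported in $[-0.3,0.3]$. Set
$$t_0=\frac R2-\frac K{2R},\qquad\psi(t)=R\,\mathbb E(t-t_0-RS)_+,\qquad F(x)=\frac{|x|^2}2-\psi(x_1).$$
Since $0\le\psi''\le2$, the potential is 1-smooth.

Let $f(t)=t^2/2-\psi(t)$. It equals $t^2/2$ for $t\le t_0-0.3R$, so $x_\star=0$ is a local minimizer of $F$. It equals $(t-R)^2/2-K/2$ for $t\ge t_0+0.3R$. In between, $f''\ge-1$ and Taylor's formula at the nearer endpoint give $f\ge R^2/60$. Hence
$$e^{-f(t)}\le e^{-t^2/2}+e^{K/2}e^{-(t-R)^2/2}+e^{-R^2/60}\mathbf 1_{[0,R]}(t),$$
and $Z=(2\pi)^{-1/2}\int e^{-f}$ lies between $\frac12e^{K/2}$ and $3e^{K/2}$.

These bounds give $\int e^{K(x_1-R)^2/(4R^2)}d\pi\le C$. By Section 2.2, $\pi$ satisfies T1 with constant $cK/R^2$, which is at least $\lambda$ when $c_2$ is small. They also give $\pi(x_1\ge R)\ge1/6$. Testing against $|x_1|$ shows that $\mu_0=\mathcal N(0,I)$ satisfies $W_1(\mu_0,\pi)\ge R/6-1$.

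The density ratio is $u=Ze^{-\psi(x_1)}\le e^K$, so $\mathcal F(\mu_0)\le K$. The function $\log u$ is $R$-Lipschitz and is constant on $\{x_1\le0.19R\}$. A path of length $\ell\le1/R$ therefore satisfies
$$\mathcal D(T)\le(e^{R\ell}-1)\,\mu_0(x_1\ge0.18R)\le2Re^{-R^2/70}\ell .$$
By Lemma B.1, points move by at most $1/R$ as long as $n\gamma\le e^{R^2/100}$. During this time, $\mu_n$ and $\bar\mu_n$ remain at $W_1$ distance at least $R/10$ from $\pi$. ∎
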